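# The Complexity Exponent of Gradient-Related Descent Methods with Armijo Line Search Is 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global convergence of a conjugate gradient method is often secured by three properties: sufficient descent, a direction bounded by a multiple of the gradient, and the Armijo inequality. We determine what these properties cost on smooth strongly convex functions with condition number $\kappa$, when the dimension is unrestricted and the directions lie in the span of the gradients at the iterates. For fixed constants in the three properties, every $\varepsilon>0$ and all large $\kappa$, there is one function on which all such methods need more than $\kappa^{2/3-\varepsilon}$ iterations to halve the optimality gap. The conjugacy parameters may have either sign, the memory may be unlimited, and the stepsizes may be chosen with full knowledge of the function. Conversely, we give a method with the three properties that halves the gap in $O(\kappa^{2/3})$ iterations. It uses a Lipschitz constant of the gradient but no strong convexity constant.

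**Mathematics Subject Classification:** 90C25, 90C30, 90C60

**Keywords:** conjugate gradient method, sufficient descent, Armijo line search, iteration complexity, lower bound

## 1 Introduction

Consider the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$
and a line search iteration $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k>0$. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $f^*=\inf f$. All norms are Euclidean.

A conjugate gradient method takes $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$. The family of Shi and Guo [17],
$$\beta_k=\frac{g_k^T(g_k-g_{k-1})}{(1-u)\|g_{k-1}\|^2-u\,g_{k-1}^Td_{k-1}},\qquad 0\le u\le1,$$
joins the Polak–Ribière–Polyak formula to the Liu–Storey formula. Sun and Liu [18] proved its global convergence under an Armijo-type search with a self-adaptive first trial step. Their proof rests on three estimates of the form
$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad \|d_k\|\le c_2\|g_k\|,\qquad f_{k+1}\le f_k+\sigma\alpha_kg_k^Td_k, \tag{2}$$
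with positive constants. The first two say that $d_k$ is gradient-related. Many other methods enforce them by a safeguard or a restart. Together, the estimates (2) imply the primary descent condition of Absil, Mahony and Andrews [1]:
$$f_k-f_{k+1}\ge\theta\,\|g_k\|\,\|x_{k+1}-x_k\|,\qquad \theta=\sigma c_1/c_2. \tag{3}$$

The purpose of a new direction or a longer step is to be faster than steepest descent, and (2) does not say whether that purpose is met. Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and put $\kappa=L/\mu$. Steepest descent with step $1/L$ halves the gap $f_k-f^*$ in $O(\kappa)$ iterations. The optimal order for first-order methods is $\sqrt\kappa$ [14, 15]. The method of [18] has stepsizes $O(1/L)$, so it needs order $\kappa$ iterations already on $f(x)=\mu x^2/2$. This paper asks how fast any method can be while it keeps (2).

The lower bounds closest to this question restrict the form of the iteration. Nemirovski and Yudin [14] and Das Gupta et al. [4] gave examples on which classical conjugate gradient formulas are no better than steepest descent. Kuruzov, Dorofeev and Gasnikov [12] treat exact subspace minimization with a memory fixed in advance. For the heavy-ball method, Goujaud, Taylor and Dieuleveut [5] treat constant parameters, and Ma and Zhang [13] treat predetermined schedules. For steepest descent with predetermined stepsizes, the silver rate of Altschuler and Parrilo [2] is sharp [9].

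In the other direction, Karimi and Vavasis [10] reach the optimal order by switching between conjugate gradient and accelerated steps, without imposing (2). To our knowledge, neither a lower bound above $\sqrt\kappa$ nor a polynomial improvement on $\kappa$ has been published for the class defined by (2).

We show that the exponent of this class is $2/3$.

* **Lower bound (Theorem 3).** In sufficiently large dimension, there is a single function on which every sequence satisfying (3) and $d_k\in\operatorname{span}\{g_0,\dots,g_k\}$ needs more than $\kappa^{2/3-\varepsilon}$ iterations to halve the gap. The result holds for fixed $\theta$ and large $\kappa$, and even when $\theta$ is a sufficiently small negative power of $\kappa$.
* **Upper bound (Theorem 2).** A method that satisfies (2) and evaluates gradients only at its iterates halves the gap in $O(\kappa^{2/3})$ iterations. On convex functions with a bounded initial level set its rate is $O(k^{-3/2})$.

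The span condition holds for two-term and three-term conjugate gradient methods with parameters of any sign. It also holds for the usual quasi-Newton methods started from a multiple of the identity. None of these can reach Nesterov's order as long as it maintains (2) with fixed constants.

We use the following assumptions.

**H1:** $f$ is continuously differentiable and bounded below.

**H2:** $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$.

Section 2 presents the method, Section 3 proves its rates, and Section 4 proves the lower bound.

## 2 The Averaged Gradient Method

The method stores an average $p_k$ of past gradients. It tries a long step only when $g_k$ is close to $p_k$. Otherwise it takes a gradient step and keeps the average. Aggregating gradients and linearization errors is an idea from conjugate subgradient and bundle methods [11, 19], and the potential in Lemma 3 is related to Nesterov's estimate sequences [15].

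**Step 1** Choose $c,\sigma\in(0,1)$ and $x_0$. Set $\rho=\min\{1-c,(1-\sigma)/16\}$ and $k:=0$.

**Step 2** If $g_k=0$, stop. If $k=0$ or $\|g_k\|\le G/2$, begin a new *stage*: set $p_k:=g_k$, $m_k:=1$ and $G:=\|g_k\|$.

**Step 3** Set $r_k=g_k-p_k$ and $n_k=\lceil\sqrt{m_k}\,\rceil$. If $\|r_k\|>\rho\|g_k\|$, set $d_k=-g_k$ and $j_k=1$ (a *gradient step*), and go to Step 5. Otherwise set
$$d_k=-p_k-r_k/n_k .$$

**Step 4** Call an integer $j\ge1$ *acceptable* if $\alpha=j\rho/L$ satisfies
$$f(x_k+\alpha d_k)\le f_k+\sigma\alpha g_k^Td_k. \tag{4}$$
If $n_k$ is acceptable, set $j_k=n_k$ (a *full step*). Otherwise find by bisection an acceptable $j_k\in[1,n_k)$ such that $j_k+1$ is not acceptable (a *short step*).

**Step 5** Set $\alpha_k=j_k\rho/L$, $x_{k+1}=x_k+\alpha_kd_k$ and
$$\nu_k=\frac{j_k}{8n_k^2+j_k},\qquad p_{k+1}=(1-\nu_k)p_k+\nu_kg_{k+1}.$$
Set $m_{k+1}=m_k+1$ after a full step and $m_{k+1}=m_k$ otherwise. Set $k:=k+1$ and go to Step 2.

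**Remark 1.** An iteration uses one gradient and $O(\log(1+n_k))$ function values. The first trial step grows as first trials are accepted.

We assume below that the method does not stop, since otherwise it has found a stationary point.

**Lemma 1.** *Under (H2), $j=1$ is always acceptable, so the method is well defined. Moreover,*
$$(c-2)\|g_k\|^2\le g_k^Td_k\le-c\|g_k\|^2,\qquad \|d_k\|\le(2-c)\|g_k\|, \tag{5}$$
$$f_k-f_{k+1}\ge\sigma\rho(1-\rho)\,j_k\|g_k\|^2/L. \tag{6}$$

**Proof.** The vector $d_k+g_k$ is either $0$ or $(1-1/n_k)r_k$ with $\|r_k\|\le\rho\|g_k\|$. Hence $\|d_k+g_k\|\le\rho\|g_k\|$, which gives (5) and
$$-g_k^Td_k\ge(1-\rho)\|g_k\|^2,\qquad \|d_k\|\le(1+\rho)\|g_k\|. \tag{7}$$
By (H2), $j=1$ is acceptable if $\rho\|d_k\|^2/2\le(1-\sigma)|g_k^Td_k|$. This follows from (7) and $1-\sigma\ge16\rho$. Finally, (4) and (7) give (6). ∎

Thus the method satisfies (2). The bounds (5) are the descent and direction bounds used in [18].

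In the next two lemmas $f$ is convex. Replacing $f$ by $(\rho/L)f$ leaves the iterates unchanged, so in their proofs we take $L=\rho$ and $\alpha_k=j_k$. At the index that ends a stage, $p_k$, $m_k$, $n_k$ and $r_k$ refer to the values before the reset in Step 2.

**Lemma 2.** *Let $f$ be convex and satisfy (H2). If step $k$ is short, then*
$$\|r_{k+1}\|\ge10\|r_k\|,\qquad \|r_{k+1}\|>\rho\|g_{k+1}\|.$$
*In particular, the next step of the same stage is a gradient step.*

**Proof.** Since $j_k$ is acceptable and $j_k+1$ is not, convexity gives
$$\nabla f(x_{k+1}+d_k)^Td_k>\sigma g_k^Td_k.$$
Put $v=g_{k+1}-g_k$. By (H2), $v^Td_k\ge(1-\sigma)|g_k^Td_k|-\rho\|d_k\|^2$. Using (7) and $\rho\le1/16$, we get
$$\|v\|\ge\Big(16\rho\,\frac{1-\rho}{1+\rho}-\rho(1+\rho)\Big)\|g_k\|\ge13\rho\|g_k\|\ge13\|r_k\|.$$
Now $r_{k+1}=(1-\nu_k)(v+r_k)$ and $\nu_k\le1/9$, so $\|r_{k+1}\|\ge0.8\|v\|$. Both claims follow, because $\rho\|g_{k+1}\|\le(1/13+1/16)\|v\|$. ∎

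**Lemma 3.** *Let $f$ be convex and satisfy (H2). Number the first $N$ iterations of a stage $0,\dots,N-1$, and put $\tau_k=8n_k^2$. Then*
$$\sum_{k<N,\ k\text{ a gradient step}}\frac{\|r_k\|^2}{\tau_k}\le3G^2 .$$

**Proof.** Let $l_0$ be the tangent of $f$ at $x_0$, and let
$$l_{k+1}(x)=(1-\nu_k)l_k(x)+\nu_k\big[f_{k+1}+g_{k+1}^T(x-x_{k+1})\big].$$
Then $l_k$ is an affine minorant of $f$ with gradient $p_k$. The function $h_k=f-l_k$ is convex and nonnegative, its gradient is $\rho$-Lipschitz, and $\nabla h_k(x_k)=r_k$. Hence $e_k:=h_k(x_k)\ge\|r_k\|^2/(2\rho)$.

Every step has the form
$$x_{k+1}=z_k-j_kp_k,\qquad z_k=x_k-\lambda_kr_k,$$
where $\lambda_k=1$ for gradient and full steps, and $\lambda_k=j_k/n_k$ for short steps. Put $q=g_{k+1}-p_k$. Smoothness and convexity give
$$0\le h_k(z_k)\le e_k-\tfrac12\lambda_k\|r_k\|^2,\qquad h_k(x_{k+1})\le h_k(z_k)-j_kq^Tp_k.$$
By construction,
$$e_{k+1}=(1-\nu_k)h_k(x_{k+1}),\quad p_{k+1}=p_k+\nu_kq,\quad r_{k+1}=(1-\nu_k)q,\quad (1-\nu_k)j_k=\tau_k\nu_k.$$
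The terms in $q^Tp_k$ therefore cancel, and
$$e_{k+1}+\frac{\tau_k}2\|p_{k+1}\|^2\le e_k+\frac{\tau_k}2\|p_k\|^2-\frac{\lambda_k}2\|r_k\|^2+\frac{j_k^2}{2\tau_k}\|r_{k+1}\|^2 .$$

Set $\Psi_k=e_k/\tau_k+\|p_k\|^2/2$ and $b_k=\|r_k\|^2/\tau_k$. Since $j_k^2\le\tau_k/8$ and $\tau_k\le\tau_{k+1}\le4\tau_k$, we obtain
$$\Psi_{k+1}\le\Psi_k-\tfrac12\lambda_kb_k+\tfrac14b_{k+1}. \tag{8}$$
Also $\Psi_0=G^2/2$ and $\Psi_N\ge b_N/(2\rho)\ge8b_N$.

Let $B$ be the sum of $b_k$ over the gradient and full steps $k<N$. A short step leaves $\tau_k$ unchanged, so by Lemma 2 the sum of $b_k$ over the short steps is at most $(B+b_N)/100$. Summing (8) gives
$$8b_N+\tfrac12B\le\tfrac12G^2+\tfrac{1.01}{4}(B+b_N).$$
Hence $B\le3G^2$. ∎

## 3 Global Convergence and Rate

**Theorem 1.** *Under (H1) and (H2), $\lim_{k\to\infty}\|g_k\|=0$, and $\min_{i<k}\|g_i\|^2=O(L(f_0-f^*)/k)$.*

**Proof.** Sum (6) and use $j_k\ge1$. ∎

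In this section, $C$ and the constants in $O(\cdot)$ depend only on $c$ and $\sigma$.

**Lemma 4.** *Let $f$ be convex and satisfy (H1) and (H2). A stage that begins at $x_k$, with $G=\|g_k\|$, has at most $C\big(L(f_k-f^*)/G^2\big)^{2/3}$ iterations.*

**Proof.** Suppose the first $N$ iterations of the stage contain $N_f$ full steps and $N_g$ gradient steps. All of them start at gradients of norm greater than $G/2$, and all have $\tau\le32(1+N_f)$.

Each gradient step has $\|r\|>\rho G/2$, so Lemma 3 gives $N_g\le384(1+N_f)/\rho^2$. By Lemma 2 there are at most $N_g+1$ short steps. Hence $N=O(1+N_f)$.

The $i$-th full step has $j\ge\sqrt i$. By (6),
$$f_k-f^*\ge\frac{\sigma\rho(1-\rho)G^2}{4L}\cdot\frac23N_f^{3/2}.$$
Since $L(f_k-f^*)/G^2\ge1/2$, the claim follows. ∎

**Theorem 2.** *Let $f$ be convex and satisfy (H1) and (H2).*

*(i) If $f$ is $\mu$-strongly convex and $\kappa=L/\mu$, then from any iterate the method halves the gap within $O(\kappa^{2/3})$ iterations. It therefore reduces the gap by a factor $\epsilon\in(0,1/2]$ within $O(\kappa^{2/3}\log(1/\epsilon))$ iterations.*

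*(ii) If every point of $\{x:f(x)\le f_0\}$ is within distance $R_0$ of a minimizer, then $f_k-f^*=O(LR_0^2/k^{3/2})$ for $k\ge1$.*

**Proof.** (i) Since $\|g_k\|^2\ge2\mu(f_k-f^*)$, Lemma 4 shows that every stage has $O(\kappa^{2/3})$ iterations. Consider an iterate with gap $\Delta$. Its stage ends within $O(\kappa^{2/3})$ iterations.

A later stage that begins with gap greater than $\Delta/2$ has $G^2\ge\mu\Delta$ and length at most $C(L\Delta/G^2)^{2/3}$. The value of $G$ at least halves from one stage to the next. These lengths therefore sum to $O(\kappa^{2/3})$.

(ii) At the start of a stage the gap is at most $GR_0$, so the stage has at most $C(LR_0/G)^{2/3}$ iterations. If iteration $k$ belongs to a stage with value $G$, a geometric sum over this stage and the earlier ones gives $k=O((LR_0/G)^{2/3})$. Hence $f_k-f^*\le GR_0=O(LR_0^2/k^{3/2})$. ∎

## 4 The Lower Bound

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there are $\delta_0>0$ and $\kappa_0$ with the following property. For all $\kappa\ge\kappa_0$ and $L>0$ there are a dimension $n$ and an $(L/\kappa)$-strongly convex function $f:\mathbb R^n\to\mathbb R$ satisfying (H2), such that every sequence with*
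$$x_0=0,\qquad x_{k+1}-x_k\in\operatorname{span}\{g_0,\dots,g_k\}$$
*that satisfies (3) with some $\theta\ge\kappa^{-\delta_0}$ has*
$$f_k-f^*\ge\tfrac34(f_0-f^*)\qquad\text{for all }k\le\kappa^{2/3-\varepsilon}.$$

The idea is as follows. The function decreases along a valley of length $T$, which is of order $\kappa$. By (3), substantial progress along the valley is possible only from points where the gradient is small.

A step of length $h$ from such a point activates a smaller copy of the problem, of size about $h^{3/2}/\sqrt T$, in coordinates that no gradient has yet touched. The gradient then stays large until that copy is solved. If a problem of size $X$ costs $X^{2/3}$ iterations, the step costs $h/T^{1/3}$ iterations. The total is $T^{2/3}$, whatever steplengths are used.

We first construct a nonsmooth function and smooth it at the end. Hiding coordinates from a span method is classical [3, 15], as is smoothing a nonsmooth hard instance [7].

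### 4.1 Runs

Let $Z$ be a large integer and let $\varphi:\mathbb R^n\to\mathbb R$ be convex. A *$(\theta,P)$-run of length $K$* consists of points $y_0,\dots,y_K$, real *levels* $t_0,\dots,t_K$, and subgradients $\gamma_k\in\partial\varphi(y_k)$ for $k<K$, with three properties.

**(R1)** $\varphi(y_k)\le t_k$ for $k\le K$, and $t_k\le\varphi(y_k)+Z^6$ for $k<K$.

**(R2)** $t_k-t_{k+1}\ge\theta\min\{\|\gamma_k\|,P\}\,\|y_{k+1}-y_k\|$ for $k<K$.

**(R3)** Call a coordinate *new at $k$* if it vanishes in $\gamma_0,\dots,\gamma_{k-1}$. For $k\le K$, the coordinates of $y_k$ that are new at $k$ form a vector of norm at most $Z^3$.

**Proposition 1.** *Let $q\ge0$ be an integer and $0<\varepsilon\le1/4$. There are $\delta\in(0,\varepsilon]$ and $Z_0$ such that, for every integer $Z\ge Z_0$ and every $T\in[Z^8,Z^{9+q}]$, there is a convex function $\varphi$ on some $\mathbb R^n$ with the following properties.*

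*(a) $\varphi(0)=0$, and $\varphi$ is $Z^{2+\varepsilon}$-Lipschitz.*

*(b) There is a vector $\omega$ with $\|\omega\|\le2$ such that $\varphi(y+\lambda\omega)\le\varphi(y)-\lambda$ for all $y$ and all $\lambda\ge0$.*

*(c) Every $(Z^{-\delta},Z^\varepsilon)$-run with $t_K\le-T$ has $K\ge T^{2/3}Z^{-6-\varepsilon}$.*

Property (b) implies $\gamma^T\omega\le-1$, and hence $\|\gamma\|\ge1/2$, for every subgradient $\gamma$ of $\varphi$.

The proof is by induction on $q$. For $q=0$, take $\varphi(s)=-s$ on $\mathbb R$ and $\delta=\varepsilon$. Then $t_0\ge-Z^3>-T$, so $K\ge1\ge T^{2/3}Z^{-6-\varepsilon}$.

The induction step occupies Sections 4.2 and 4.3. There $q\ge1$ and $\varepsilon$ are fixed, $Z$ is sufficiently large in terms of them, and the constants in $O(\cdot)$ may depend on them.

### 4.2 Construction

Put
$$J=\lceil4(9+q)/\varepsilon\rceil+1,\qquad R=16J,\qquad \varepsilon'=\frac{\varepsilon}{4(R+1)}.$$
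Let $\delta'$ be given by the induction hypothesis for $(q-1,\varepsilon')$, and let $\delta=\min\{\delta'/2,\varepsilon/8\}$. Define
$$\theta=Z^{-\delta},\qquad P=Z^{\varepsilon},\qquad P'=Z^{\varepsilon'},\qquad Q=Z^{\varepsilon/4},$$
$$A=300Q/\theta,\qquad \Pi=4(R+2)P',\qquad a_r=A\Pi^r\quad(1\le r\le R+1).$$
For large $Z$,
$$a_{R+1}=O(Z^{5\varepsilon/8}),\qquad a_{R+1}\le P,\qquad \theta/4\ge Z^{-\delta'}. \tag{9}$$

The *scales* are those numbers $h=Z^6T^{1/3}Q^j$, $j=0,1,\dots$, that do not exceed $T/Z$. There are at most $J$ of them, and possibly none. For each scale put
$$\eta_h=\sqrt{\frac{h}{32JT}},\qquad T_h=\frac{\eta_hh}2=\frac{h^{3/2}}{\sqrt{128JT}}.$$
Then $Z^8\le T_h\le T/Z\le Z^{8+q}$. Let $\varphi_h$ and $\omega_h$ be given by the induction hypothesis for size $T_h$. In particular,
$$\|z\|\le Z^3\quad\Longrightarrow\quad|\varphi_h(z)|\le Z^6. \tag{10}$$

A *block* is a pair $b=(h,o)$, where $h$ is a scale and $o\le2T$ is a positive integer multiple of $h$. Split the blocks of each scale into 16 *families* according to $o/h$ modulo 16. Give the families distinct *ranks* in $\{1,\dots,R\}$, with larger ranks for larger scales.

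The variable $y$ consists of a scalar $s$, scalars $u_1,\dots,u_{2Z}$, and one vector $z_b$ in the domain of $\varphi_h$ for each block. For a block $b=(h,o)$ of rank $r$, define
$$B_b=a_r\big[\eta_h(s-o)+\varphi_h(z_b)\big],$$
$$D_b=\Big(\eta_h\big[2(s-o)_+-8h\big]+\varphi_h(z_b)\Big)_+,$$
where $(\cdot)_+$ is the positive part. Finally, set
$$D=a_{R+1}\Big(\sum_bD_b^2\Big)^{1/2},\qquad W=Z^2\max_{1\le i\le2Z}\Big(\frac{s-iT/Z}{2\sqrt Z}-u_i\Big),$$
$$H=\max\{D,\ W,\ \max_bB_b\},\qquad \varphi=-s+H.$$

We call $D$, $W$ and the $B_b$ the *pieces*, and assign rank $R+1$ to $D$ and $W$. The pieces $B_b$ carry the smaller problems. The piece $D$ suppresses every $B_b$ whose position $o$ is far from $s$. The piece $W$ rules out very long steps.

All pieces are convex, $H\ge0$ and $H(0)=0$. There are at most $2T/h$ blocks of scale $h$, so
$$\sum_b\eta_h^2\le1/16.$$
By (9), the Lipschitz constant of $\varphi$ is $O(Z^2+Z^{5\varepsilon/8}Z^{2+\varepsilon'})$. This proves (a).

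For (b), give $\omega$ the components $1$ in $s$, $1/(2\sqrt Z)$ in each $u_i$, and $2\eta_h\omega_h$ in each $z_b$. Then $\|\omega\|^2\le1+1/2+1$, and no piece increases along $\omega$. This proves (b).

Recall that a subgradient of $H$ is a convex combination of subgradients of the active pieces. We call its coefficients *weights*.

**Lemma 5.** *Let $H(y)>0$ and $\gamma\in\partial\varphi(y)$.*

*(i) If $B_b$ is active, with $b=(h,o)$ of rank $r$, then $|s-o|<8h$ and $B_b\le16a_r\eta_hh$. At most $R+2$ pieces are active, and at most one comes from each family.*

*(ii) If a piece of rank $r$ has weight $\lambda$ in $\gamma$, then $\|\gamma\|\ge\lambda a_r/2$. In particular, $\|\gamma\|\ge A$.*

**Proof.** (i) Put $\beta=B_b/a_r>0$. Then
$$D_b=\big(\beta+\eta_h(|s-o|-8h)\big)_+.$$
Since $B_b$ is active, $a_{R+1}D_b\le a_r\beta$, and so $D_b\le\beta/2$. Hence $\beta/2\le\eta_h(8h-|s-o|)$, which gives both bounds. Positions in one family are $16h$ apart, so the count follows.

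(ii) Let $\lambda_b$ and $\lambda_D$ be the weights of $B_b$ and $D$. The $z_b$-component of $\gamma$ is a nonnegative combination of subgradients of $\varphi_h$. The coefficients sum to
$$\lambda_ba_r+\lambda_Da_{R+1}\frac{D_b}{(\sum_{b'}D_{b'}^2)^{1/2}},$$
where the second term is omitted if $D$ is inactive. Pairing with $\omega_h$ shows that this component has norm at least half that sum. This proves the claim for $B_b$, and summing squares over $b$ proves it for $D$.

If $W$ has weight $\lambda$, the $u$-components of $\gamma$ sum to $-\lambda Z^2$. Their norm is then at least $\lambda Z^2/\sqrt{2Z}\ge\lambda a_{R+1}$.

Finally, some weight is at least $1/(R+2)$, and $a_1/(2(R+2))\ge A$. ∎

### 4.3 Counting iterations

Fix a $(\theta,P)$-run with $t_K\le-T$. After truncating it, we may assume $t_k>-T$ for $k<K$. The levels are nonincreasing, and $t_0\le2Z^6$ by (R1), (R3) and (a). Therefore
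$$t_0-t_{K-1}\le2T. \tag{11}$$

Let $s_k$ be the $s$-coordinate of $y_k$, and let $s_k^*=\max_{l\le k}s_l$. For $k<K$ define the *advance*
$$\ell_k=\begin{cases}(s_{k+1}-s_k^*)_+,&s_k^*<T,\\[2pt] 0,&\text{otherwise}.\end{cases}$$
Since $s_K\ge-t_K\ge T$ and $|s_0|\le Z^3$,
$$\sum_{k<K}\ell_k\ge T-Z^3. \tag{12}$$

**Lemma 6.** *Let $k<K$.*

*(i) If $b=(h,o)$ and $o\ge s_k^*+h$, then all coordinates of $z_b$ are new at $k+1$.*

*(ii) $\ell_k\le3T/Z$.*

**Proof.** (i) Suppose $z_b$ is new at some $l\le k$, as it is at $l=0$. By (R3) and (10), $\varphi_h(z_b)\le Z^6$ at $y_l$. Since $\eta_hh\ge2Z^8$, both $B_b$ and the argument of the positive part in $D_b$ are negative at $y_l$. Thus $\varphi$ does not depend on $z_b$ near $y_l$, and $z_b$ is new at $l+1$. The claim follows by induction.

(ii) Suppose $\ell_k>3T/Z$. Then $-Z^3\le s_k^*<T$, so we can choose $i\in\{1,\dots,2Z\}$ with
$$s_k^*+T/Z\le iT/Z<s_k^*+2T/Z.$$
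Since $T/(2Z^{3/2})>Z^3$, the argument in (i) shows that $u_i$ is new at $k+1$. Also $s_{k+1}-iT/Z\ge\ell_k/3$. Hence
$$H(y_{k+1})\ge Z^2\Big(\frac{\ell_k}{6\sqrt Z}-Z^3\Big)\ge\frac{Z^{3/2}\ell_k}{12}.$$
On the other hand, $H(y_{k+1})\le t_{k+1}+s_{k+1}\le2T+\ell_k\le Z\ell_k$. This is a contradiction for large $Z$. ∎

Call an index $k<K$ *calm* if $H(y_k)=0$. At any other index $k<K$, Lemma 5 and (R2) give
$$\|y_{k+1}-y_k\|\le\frac{t_k-t_{k+1}}{\theta A}=\frac{t_k-t_{k+1}}{300Q}. \tag{13}$$
A *cycle* is a pair $k<k'$ of consecutive calm indices. It is *good* if $t_k-t_{k'}\le10\ell_k$.

**Lemma 7.** *The sum of $\ell_k$ over the good cycles $(k,k')$ is at least $T/2$.*

**Proof.** By Lemma 6, the index $K-1$ and the last calm index contribute at most $6T/Z$ to the sum in (12). By (11) and (13), the other indices that are not calm contribute at most $T/150$. By (11), the cycles that are not good contribute at most $T/5$. The claim follows from (12). ∎

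**Lemma 8.** *Every good cycle $(k,k')$ satisfies*
$$k'-k\ge2\ell_k\,T^{-1/3}Z^{-6-\varepsilon}. \tag{14}$$

**Proof.** If $\ell_k<3Z^6T^{1/3}$, this follows from $k'-k\ge1$. Otherwise, by Lemma 6(ii), there is a scale $h$ with $3h\le\ell_k\le3Qh$. Choose the block $b=(h,o)$ with
$$h\le s_{k+1}-o<2h.$$
It exists, and $o\ge s_k^*+h$. By Lemma 6(i), its coordinates are new at $k+1$.

Let $r$ be the rank of $b$. Write $a=a_r$ and $\eta=\eta_h$, and let $z_l$ be the $z_b$-component of $y_l$. We shall extract a run for $\varphi_h$ from the cycle.

*The levels of the smaller problem.* Since the cycle is good, (13) shows that the path from $y_{k+1}$ to $y_{k'}$ has length at most $10\ell_k/(300Q)\le h/10$. Hence
$$0.9h\le s_l-o\le2.1h\qquad(k<l\le k'). \tag{15}$$
Define
$$t_l'=\frac{t_l+s_l}{a}-\eta(s_l-o).$$
Since $t_l+s_l\ge H(y_l)\ge B_b(y_l)$, we have
$$\varphi_h(z_l)\le t_l'. \tag{16}$$
The index $k'$ is calm, so $t_{k'}+s_{k'}\le Z^6$. Thus $t'_{k'}\le Z^6-0.9\eta h\le-T_h$. Let $l^*$ be the first index in $(k,k']$ with $t'_{l^*}\le-T_h$, and let $I=\{l:k<l<l^*\}$.

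*The active pieces.* For $l\in I$, (R1) and (15) give
$$H(y_l)\ge t_l+s_l-Z^6\ge0.4\,a\eta h-Z^6\ge a\eta h/3.$$
By Lemma 5(i), an active piece of rank less than $r$ has value at most $16a\eta h/\Pi<a\eta h/3$. No such piece is therefore active. By Lemma 5(i) and (15), no other block in the family of $b$ is active either. Every active piece other than $B_b$ thus has rank greater than $r$.

Let $\lambda_l$ be the weight of $B_b$ in $\gamma_l$. If $\lambda_l\le1/2$, some piece of higher rank has weight at least $1/(2(R+2))$. Lemma 5(ii) now gives
$$\|\gamma_l\|\ge aP'\quad\text{if }\lambda_l\le\tfrac12,\qquad \|\gamma_l\|\ge a/4\quad\text{if }\lambda_l>\tfrac12. \tag{17}$$
Note that $aP'\le P$. By (R2) and (17),
$$|s_{l+1}-s_l|\le\frac{4(t_l-t_{l+1})}{\theta a}.$$
Since $0\le a\eta\le1$ and $\theta a\ge300$, it follows that
$$t_l'-t_{l+1}'\ge\frac{t_l-t_{l+1}}{2a}\ge0\qquad(l\in I). \tag{18}$$

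*Visible indices.* Call $l\in I$ *visible* if $\lambda_l>0$. At a visible index $B_b=H$, so (R1) gives
$$t_l'\le\varphi_h(z_l)+Z^6. \tag{19}$$

We claim that $D_b$ vanishes near $y_l$ for every $l\in I$. By (15), it suffices to show that $\varphi_h(z_l)\le2Z^6$.

The block is new at $k+1$. If it is new at $l\in I$, then (10) applies and $D_b$ vanishes near $y_l$. If in addition $l$ is not visible, the block is still new at $l+1$. This proves the claim up to and including the first visible index, or throughout $I$ if there is none. At the first visible index, (19) gives $t_l'\le2Z^6$. The claim for later indices follows from (16) and (18).

Consequently, the $z_b$-component of $\gamma_l$ is zero if $l\in I$ is not visible. If $l$ is visible, it equals $\lambda_la\zeta_l$ for some $\zeta_l\in\partial\varphi_h(z_l)$.

*The extracted run.* For visible $l$, this description and (17) give
$$\min\{\|\gamma_l\|,P\}\ge\tfrac a2\min\{\|\zeta_l\|,P'\}.$$
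For the other $l\in I$, the left side is at least $aP'$. By (R2) and (18),
$$t_l'-t_{l+1}'\ge\frac\theta4\,\|z_{l+1}-z_l\|\cdot\begin{cases}\min\{\|\zeta_l\|,P'\},&l\text{ visible},\\[2pt] P',&l\text{ not visible}.\end{cases} \tag{20}$$

Keep the visible indices and the index $l^*$, with points $z_l$, levels $t_l'$ and subgradients $\zeta_l$. These form a $(\theta/4,P')$-run for $\varphi_h$:

* Property (R1) follows from (16) and (19).
* Property (R2) follows by summing (20) from one retained index to the next and using the triangle inequality.
* Property (R3) is inherited, because a coordinate of $z_b$ can cease to be new only through some $\zeta_l$.

The final level of this run is at most $-T_h$. By (9) and the induction hypothesis,
$$k'-k\ge T_h^{2/3}Z^{-6-\varepsilon'}=\frac{h\,Z^{-6-\varepsilon'}}{(128JT)^{1/3}}.$$
Since $h\ge\ell_k/(3Q)$ and $QZ^{\varepsilon'}=o(Z^\varepsilon)$, this proves (14). ∎

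Summing (14) over the good cycles and using Lemma 7 gives $K\ge T^{2/3}Z^{-6-\varepsilon}$. This proves (c) and completes the proof of Proposition 1. ∎

### 4.4 Proof of Theorem 3

Choose $q\ge1$ with $7/(9+q)<\varepsilon$. Apply Proposition 1 with this $q$ and with $1/4$ in place of its parameter $\varepsilon$, and let $\delta$ be the resulting exponent. For large $\kappa$, put
$$\delta_0=\frac{\delta}{2(9+q)},\qquad Z=\lceil\kappa^{1/(9+q)}\rceil,\qquad \theta_0=2Z^{-\delta},$$
$$T=\frac{\theta_0^2\kappa}{64},\qquad \mu=\frac2\kappa=\frac{\theta_0^2}{32T}.$$
Then $\theta_0\le\kappa^{-\delta_0}\le1$ and $Z^8\le T\le Z^{9+q}$. Also $T\ge\kappa/(16\sqrt Z)$, so
$$T^{2/3}Z^{-6-1/4}\ge\kappa^{2/3}Z^{-7}>\kappa^{2/3-\varepsilon}. \tag{21}$$

Take the function $\varphi$ of size $T$, and define
$$\widehat\varphi(x)=\min_y\Big\{\varphi(y)+\tfrac12\|x-y\|^2\Big\},\qquad f(x)=\widehat\varphi(x)+\frac\mu2\|x\|^2.$$
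The Moreau envelope $\widehat\varphi$ is convex and has a $1$-Lipschitz gradient [16]. Thus $f$ is $(2/\kappa)$-strongly convex and satisfies (H2) with $L=2$. Multiplying $f$ by a positive constant gives any other $L$ and does not affect (3).

Since $\widehat\varphi\le\varphi$, properties (a) and (b) give
$$f_0\le0,\qquad f^*\le\min_{\lambda\ge0}(-\lambda+2\mu\lambda^2)=-\frac1{8\mu}\le-4T. \tag{22}$$

Consider a sequence as in the theorem. Let $y_k$ be the minimizer in the definition of $\widehat\varphi(x_k)$, and put $\gamma_k=x_k-y_k$ and $t_k=\widehat\varphi(x_k)$. Standard properties of the proximal map [16] give
$$\gamma_k\in\partial\varphi(y_k),\qquad g_k=\gamma_k+\mu x_k,\qquad t_k=\varphi(y_k)+\tfrac12\|\gamma_k\|^2,$$
$$\|y_{k+1}-y_k\|\le\|x_{k+1}-x_k\|.$$
We have $1/2\le\|\gamma_k\|\le Z^3$, so (R1) holds. By the span condition and induction, $x_k$ vanishes in all coordinates that are new at $k$. In those coordinates $y_k=-\gamma_k$, so (R3) holds.

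Let $K$ be the first index with $t_K\le-T$, or $K=\infty$ if there is none. We prove by induction that
$$t_k-t_{k+1}\ge\frac{\theta_0}2\|\gamma_k\|\,\|x_{k+1}-x_k\|\qquad(k<K). \tag{23}$$
The inequalities for earlier indices give
$$\|x_k\|\le\frac{4(t_0-t_k)}{\theta_0}\le\frac{4T}{\theta_0}.$$
Hence $\mu\|x_k\|\le\theta_0/8\le\theta_0\|\gamma_k\|/4$, and so $\|g_k\|\ge\frac34\|\gamma_k\|$. By (3),
$$t_k-t_{k+1}=f_k-f_{k+1}+\frac\mu2\big(\|x_{k+1}\|^2-\|x_k\|^2\big)\ge\big(\theta_0\|g_k\|-\mu\|x_k\|\big)\|x_{k+1}-x_k\|.$$
This proves (23).

If $K$ is finite, we have obtained a $(Z^{-\delta},Z^{1/4})$-run with $t_K\le-T$. Proposition 1 and (21) then give $K>\kappa^{2/3-\varepsilon}$. In either case, $f_k\ge t_k>-T$ for all $k\le\kappa^{2/3-\varepsilon}$. By (22),
$$f_k-f^*\ge-T-f^*\ge-\tfrac34f^*\ge\tfrac34(f_0-f^*).\qquad∎$$

The exponent in Theorem 2(ii) is also optimal.

**Corollary 1.** *Fix $\theta,\varepsilon,L>0$. For every sufficiently large $K$ there is a convex function satisfying (H1) and (H2), in a dimension depending on $K$, with the following property. Every sequence that starts at $0$ and satisfies the span condition and (3) has*
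$$f_K-f^*\ge\frac{3LR_0^2}{8K^{3/2+\varepsilon}},$$
*where $R_0$ is the largest distance from the initial level set to the unique minimizer.*

**Proof.** Apply Theorem 3 with $\kappa=K^{3/2+\varepsilon}$ and an exponent loss small enough that it covers iteration $K$. Strong convexity gives $f_0-f^*\ge LR_0^2/(2\kappa)$. ∎

## 5 Concluding Remarks

For fixed constants, Theorems 2 and 3 identify $2/3$ as the optimal exponent of $\kappa$ among span methods satisfying (2). The conditions (2) therefore allow a polynomial improvement on steepest descent with step $1/L$, but they exclude Nesterov's order. A span method with an $O(\sqrt\kappa)$ guarantee must, on some problems, violate (3) even with $\theta$ equal to a small negative power of $\kappa$.

The lower bound leaves a factor $\kappa^\varepsilon$ and concerns the first constant-factor reduction of the gap. It does not cover directions built from gradients at rejected trial points, or methods whose constants in (2) deteriorate quickly with $\kappa$.

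The method of Section 2 stores an average of gradients in place of the previous direction. We do not know whether a two-term conjugate gradient method satisfying (2) can attain the exponent $2/3$. The constants have not been optimized, and no numerical experiments are reported.
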